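# Uniform Estimation of Star-Shaped Densities with Hölder Continuous Contours

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a star-shaped density $g(h_K(x-\mu))$ on $\mathbb R^d$, $d\ge2$, uniformly on compact sets. The center $\mu$ and the generator $g$ are unknown, $g$ has known smoothness $p>1$, and the Minkowski functional $h_K$ is Hölder continuous of known order $\alpha\in(0,1]$. No moment or symmetry conditions are imposed. For a given body $K$, we determine the exact worst-case minimax rate, which is a sum of two terms. The first is $(\ln n/n)^{p/(2p+1)}$ if the center is excluded and $n^{-p/(2p+d)}$ if it is included. The second is $n^{-\alpha/2}$, except that it is $(\ln n/n)^{\alpha/(2\alpha+1)}$ for $d=2$, $\alpha<1/2$. For every closed finite-dimensional family of such contours, we bound the second term from both sides by a geometric modulus of continuity, with arguments differing by at most a factor of order $\sqrt{\ln n}$. The generator is estimated at the same rate as if center and contour were known. Exact rates follow for $l_q$-antinorm contours. Our almost sure rates improve those of Liebscher and Richter by a power of $n$, both for non-smooth contours and on sets containing the center.

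**Keywords:** star-shaped distributions; antinorm contoured distributions; minimax rates; excess mass; modulus of continuity

**AMS Subject Classification:** 62G07; 62G20; 62H12

## 1. Introduction

An elliptically contoured density depends on finitely many parameters and one univariate function. Semiparametric estimators exploiting this structure go back to Stute and Werner [1], Cui and He [2] and Liebscher [3]. Growing dimensions are treated by Liebscher and Okhrin [4], and the choice of tuning parameters by Ryan and Derumigny [5].

Replacing the ellipsoid by a star body leads to the distributions studied in [6–8]. Liebscher and Richter [9] proved uniform almost sure rates for a kernel estimator with bandwidth $b$ in this model. They assume a symmetric body, moment conditions, and a bounded derivative $g^{(p)}$ of even order. For smooth contours and away from the center, their Theorems 2 and 5 give the univariate rate. For contours that are only Hölder continuous of order $\alpha>0.2$, the bound is $n^{-\alpha/2}b^{-1}+b^p$. If the center is included, $b^p$ becomes $b^{1/d}$. These theorems are the closest earlier results known to us. Later, Kamiya [10] estimated the contour consistently for known center, and Xu and Samworth [11] obtained Hellinger risk bounds under log-concavity.

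Our aim is to find the best possible uniform rates, for all $\alpha\in(0,1]$. The argument rests on normalizing all bodies to the same volume. Center and contour can then be fitted at a nearly parametric rate in $L^2$, however small $\alpha$ is, and this accuracy suffices for estimating $g$. The remaining error comes from passing from $L^2$ to the uniform norm, and we show that it is unavoidable.

Several ingredients are borrowed. Our fitting criterion integrates the excess mass identity of [12,13], and its analysis on a net follows Le Cam [14] and Birgé [15]. Describing rates by a modulus of continuity is due to Donoho and Liu [16]; see [17,18] for recent work on univariate location. The exponents for antinorms correspond to the classical cusp rates in [19]. The deterioration near the center is the analogue of the rates of Gaïffas [20,21] for regression with degenerate design. We also use geometric quantiles [22] and, as in [11], sample splitting.

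Section 2 introduces the model. Section 3 defines the estimators and states the results, first for a given body and then for families of bodies. All proofs are collected in Section 4.

## 2. Continuous Star-Shaped Distributions

### 2.1. The Distribution Class

Fix $d\ge2$, $p>1$ and $\alpha\in(0,1]$, and let $\ell$ be the largest integer less than $p$. We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere and $B(z,r)$ for closed balls.

A star body is a set $K=\{h\le1\}$, where $h=h_K$ is continuous, positively homogeneous of degree one and positive on $\mathbb S$. Since a dilation of $K$ can be absorbed in the generator, we always take $\operatorname{vol}(K)=1/d$, that is, $\int_{\mathbb S}h^{-d}=1$. We call $H=h(\cdot-\mu)$ a *radius function*. It determines $\mu$ and $K$. With $\nu(dr)=r^{d-1}dr$, every radius function satisfies

$$\int_{\mathbb R^d}f(H(x))\,dx=\int_0^\infty f\,d\nu. \tag{1}$$

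We observe independent copies $X_1,\dots,X_n$ of a vector $X$ with density $\varphi=g\circ H$. Polar coordinates show that $(X-\mu)/|X-\mu|$ is independent of $H(X)$ and has density $h^{-d}$ on $\mathbb S$; see [7].

For an integer $M\ge1$, let $\mathcal S_M$ be the set of normalized star bodies with

$$1/M\le h(u)\le M,\qquad |h(u)-h(u_1)|\le M|u-u_1|^\alpha\qquad(u,u_1\in\mathbb S).$$

Let $\mathcal G_M$ be the set of functions $g:[0,\infty)\to[0,\infty)$ with

$$\int g\,d\nu=1,\quad \int_0^Mg\,d\nu\ge\tfrac12,\quad \max_{0\le j\le\ell}|g^{(j)}|\le M,\quad |g^{(\ell)}(r)-g^{(\ell)}(s)|\le M|r-s|^{p-\ell}.$$

The second condition only bounds a median of the radius.

### 2.2. Families of Contours

The body belongs to a known family $\mathcal K\subset\bigcup_M\mathcal S_M$. Put $\mathcal K_M=\mathcal K\cap\mathcal S_M$ and

$$\mathcal H_M=\{h_K(\cdot-\mu):K\in\mathcal K_M,\ |\mu|\le M\},\qquad \mathcal P_M=\{g\circ H:g\in\mathcal G_M,\ H\in\mathcal H_M\}.$$

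Let $\|\cdot\|_s$ be the norm of $L^s(B(0,M+1))$. The modulus of the family is

$$\omega(\varepsilon)=\omega_M(\varepsilon)=\sup\{\|H_1-H\|_\infty:\ H,H_1\in\mathcal H_M,\ \|H_1-H\|_2\le\varepsilon\}.$$

Only the first of the following assumptions is needed in general. The constants may depend on $M$.

**Assumption 1.** *In the distance $\sup_{\mathbb S}|h_K-h_{K_1}|$, each $\mathcal K_M$ is closed and can be covered by $C_1\varepsilon^{-C_1}$ balls of radius $\varepsilon$, for all $\varepsilon\in(0,1]$.*

**Assumption 2.** *With $V(K)=\int_Kxx^Tdx$, we have $\sup_{\mathbb S}|h_K-h_{K_1}|\le C_2|V(K)-V(K_1)|^\alpha$ on $\mathcal K_M$.*

**Assumption 3.** *Every ball of $(\mathcal H_M,\|\cdot\|_2)$ can be covered by $C_3$ balls of half its radius.*

**Example 1.** A single body, $\mathcal K=\{K\}$, satisfies Assumptions 1 and 2 with $C_1=C_2=1$.

**Example 2.** Let $\theta$ range over a compact subset $\Theta$ of a Euclidean space, and let $(\theta,u)\mapsto h_{K_\theta}(u)$ be Hölder continuous of order $\alpha$ on $\Theta\times\mathbb S$. Let $\mathcal K$ consist of all bodies $\Sigma K_\theta$ of volume $1/d$, with $\Sigma$ positive diagonal. Membership in $\mathcal S_M$ bounds $\Sigma$ and $\Sigma^{-1}$, so Assumption 1 holds.

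In Section 3.3 of [9], one has in addition $(d+2)V(K)=\Sigma\rho\Sigma$, where $\rho$ has unit diagonal and $\theta$ is a Lipschitz function of $\rho$. Then $(\Sigma,\theta)$ is a Lipschitz function of $V(K)$ on $\mathcal K_M$, and Assumption 2 holds as well.

**Proposition 1.** *Let $\gamma=2\alpha/(2\alpha+d-1)$. For every family $\mathcal K$, we have $\omega(\varepsilon)\le C\varepsilon^\gamma$ with $C=C(d,\alpha,M)$. Under Assumption 2, also $\omega(\varepsilon)\le C\varepsilon^\alpha$, with $C$ depending additionally on $C_2$.*

## 3. Estimation for Continuous Star-Shaped Distributions

### 3.1. The Estimators

Let $m$ be the largest power of two with $3m\le n$. Denote by $P^{(1)},P^{(2)},P^{(3)}$ the empirical measures of the first three groups of $m$ observations. For the moment, $M$ is given. The constants $\eta,\delta>0$ below depend only on $d,p,\alpha,M$ and are fixed in Lemmas 2 and 3.

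**Step 1: pilot estimator.** Let $\operatorname{dist}$ be the largest difference of probabilities over bounded axis-parallel boxes. Fix a sequence of pairs in $\mathcal G_M\times\mathcal H_M$ whose densities are $L^1$-dense in $\mathcal P_M$. Let $(\tilde g,\tilde H)$ be the first pair with $\operatorname{dist}(P^{(1)},\tilde g\circ\tilde H)\le m^{-1/3}$. If there is none, we say that Step 1 fails and take the first pair of the sequence.

**Step 2: center and contour.** Choose $a\in[3\eta,1/\eta]$ with $\tilde g'\le-2\eta$ on $[a-2\eta,a+2\eta]$, and put

$$F(r)=\int_{a-\eta}^{a+\eta}\mathbf 1\{r\le s\}\,ds. \tag{2}$$

Let $\mathcal N$ be a maximal subset of $\mathcal H_M$ with pairwise $\|\cdot\|_2$-distances greater than $m^{-1/2}$. Let $\hat H$ maximize $\int F\circ H_1\,dP^{(2)}$ over the *candidates* $H_1\in\mathcal N$ with $\|H_1-\tilde H\|_2\le\delta/2$. If there is no candidate, put $\hat H=\tilde H$.

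**Step 3: generator and density.** Put $b=m^{-1/(2p+d)}$. Block $0$ is $[0,b)$, and block $j\ge1$ is $[2^{j-1}b,2^jb)$. Divide block $j$ into

$$N_j=\Big\lceil\big(2^{j(2p+d)}/(j+1)\big)^{1/(2p+1)}\Big\rceil$$

half-open cells of equal length. For a cell $J$, let $\pi_{J0},\dots,\pi_{J\ell}$ be an orthonormal basis in $L^2(J,\nu)$ of the polynomials of degree at most $\ell$, extended by zero outside $J$. Define

$$\hat g_n=\sum_{J,k}\pi_{Jk}\int\pi_{Jk}\circ\hat H\,dP^{(3)},\qquad \hat\varphi_n=\hat g_n\circ\hat H.$$

If $M$ is unknown, we use the least $M\le m$ for which $\mathcal P_M\ne\emptyset$ and Step 1 succeeds. The resulting estimator is denoted by $\hat\varphi_n^*$. It is zero if there is no such $M$.

### 3.2. Rates for a Given Star Body

Fix $0\le r_1<r_2<\infty$ and let $D(H)=\{x:r_1\le H(x)\le r_2\}$. Every compact set lies in a set of this form, and one can take $r_1>0$ if it does not contain $\mu$. The minimax error is

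$$\mathcal E_n(\mathcal K)=\inf\Big\{\varepsilon>0:\ \text{some estimator }\hat\varphi\text{ has }\sup_{\varphi\in\mathcal P_M}\mathbb P\Big(\sup_{D(H)}|\hat\varphi-\varphi|>\varepsilon\Big)\le\tfrac15\Big\}.$$

With $b_n=n^{-1/(2p+d)}$, define

$$L_n(r)=1+\ln\max\{1,r/b_n\},\qquad \psi_n(r)=\left(\frac{L_n(r)}{n\max\{r,b_n\}^{d-1}}\right)^{p/(2p+1)}.$$

The function $\psi_n$ is nonincreasing, $\psi_n(0)=n^{-p/(2p+d)}$, and $\psi_n(r)\asymp(\ln n/n)^{p/(2p+1)}$ for fixed $r>0$.

From now on, positive constants $c,C$, the constants in $\asymp$, and the meaning of "large $n$" depend only on $d,p,\alpha,M,r_1,r_2$ and the constants of the assumptions in force.

**Theorem 1.** *There is $M_0(d)$ such that, for $M\ge M_0(d)$ and large $n$,*

$$\sup_{K\in\mathcal S_M}\mathcal E_n(\{K\})\asymp\psi_n(r_1)+\begin{cases}(\ln n/n)^{\alpha/(2\alpha+1)}&\text{if }d=2\text{ and }\alpha<1/2,\\ n^{-\alpha/2}&\text{otherwise.}\end{cases}$$

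*The same holds if the supremum is restricted to bodies symmetric about the origin.*

Thus, away from the center, the univariate rate is attainable throughout $\mathcal S_M$ if and only if $\alpha\ge2p/(2p+1)$. Particular bodies can admit better rates, as the antinorms of Example 11 in [9] show.

**Theorem 2.** *Let $0<q<1$, $\alpha=q$, and let $h_K$ be proportional to $(\sum_i|x_i|^q)^{1/q}$. If $M\ge4d$ and $K\in\mathcal S_M$, then for large $n$*

$$\mathcal E_n(\{K\})\asymp\psi_n(r_1)+\begin{cases}n^{-q/(2q+1)}&\text{if }q<1/2,\\(n\ln n)^{-1/4}&\text{if }q=1/2,\\n^{-q/2}&\text{if }q>1/2.\end{cases}$$

### 3.3. Rates Involving a Scale and a Parameter Fit

We turn to general families. Put $\Lambda_n=1$ if Assumption 3 is imposed, and $\Lambda_n=\ln n$ otherwise. Write

$$\Psi_{n,t}(r)=\psi_n(r)\sqrt{1+t/L_n(r)}.$$

**Theorem 3.** *Let Assumption 1 hold, $\varphi\in\mathcal P_M$, $n$ be large and $1\le t\le2\ln n$. With probability at least $1-3e^{-t}$, for all $r\le r_2$ and all $x$ with $H(x)\le r_2$,*

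$$|\hat g_n(r)-g(r)|\le C\Psi_{n,t}(r), \tag{3}$$

$$|\hat\varphi_n(x)-\varphi(x)|\le C\Psi_{n,t}(H(x))+C\,\omega\Big(C\sqrt{(\Lambda_n+t)/n}\Big). \tag{4}$$

The rate in (3) does not depend on $\alpha$. The next theorem is the counterpart of Theorems 2 and 5 in [9].

**Theorem 4.** *Let Assumption 1 hold, let $\varphi\in\bigcup_M\mathcal P_M$, and let $M$ be the least index with $\varphi\in\mathcal P_M$. For every compact $D$ with $\mu\notin D$,*

$$\sup_D|\hat\varphi_n^*-\varphi|=O\Big((\ln n/n)^{p/(2p+1)}+\omega\big(C\sqrt{\ln n/n}\big)\Big)\quad a.s.$$

*For every compact $D$,*

$$\sup_D|\hat\varphi_n^*-\varphi|=O\Big(n^{-p/(2p+d)}\sqrt{\ln\ln n}+\omega\big(C\sqrt{\ln n/n}\big)\Big)\quad a.s.$$

*Under Assumption 2, the last term is $O((\ln n/n)^\beta)$ with $\beta=\max\{\alpha,\gamma\}/2$.*

Both terms are necessary for every family.

**Theorem 5.** *Let Assumption 1 hold, $M\ge4d$ and $\mathcal K_M\ne\emptyset$. For large $n$,*

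$$c\Big[\psi_n(r_1)+\omega\big(c/\sqrt n\big)\Big]\le\mathcal E_n(\mathcal K)\le C\Big[\psi_n(r_1)+\omega\big(C\sqrt{\Lambda_n/n}\big)\Big].$$

*The lower bound $c\psi_n(r_1)$ holds even if $H$ is known.*

### 3.4. Comparison with the Earlier Rates

The models of Theorems 2 and 5 in [9] are covered by Examples 1 and 2, with $\alpha=1$ in the smooth case. Their generators lie in some $\mathcal G_M$, because on unit intervals $\sup|g^{(j)}|\le C(\int|g|+\sup|g^{(p)}|)$ for $j<p$.

The table gives the exponent of $1/n$, ignoring logarithms. The entries for [9] come from optimizing its bounds over $b$, and in the second row from its condition $b\ge cn^{-1/5}$.

| Contour | Center | Exponent in [9] | Exponent in Theorem 4 |
|---|---|---|---|
| smooth | excluded | $p/(2p+1)$ | $p/(2p+1)$ |
| smooth | included | at most $1/(5d)$ | $p/(2p+d)$ |
| Hölder | excluded | at most $\alpha p/(2p+2)$ | $\min\{p/(2p+1),\beta\}$ |
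| Hölder | included | at most $\alpha/(2d+2)$ | $\min\{p/(2p+d),\beta\}$ |

The improvement is strict in the last three rows, and the restriction $\alpha>0.2$ disappears.

Our estimator differs from that of [9], and we do not claim that Steps 1 and 2 are computationally efficient. The lower bounds concern convergence in probability, so they do not settle the additional logarithmic factors in Theorem 4.

## 4. Proofs

Let $\bar{\mathcal H}$ be the set $\mathcal H_M$ for $\mathcal K=\mathcal S_M$. Define $\bar{\mathcal G}$ like $\mathcal G_M$, but with $\int g\,d\nu\le1$. For $K\in\mathcal S_M$, homogeneity gives

$$|x|/M\le h(x)\le M|x|,\qquad |h(x)-h(y)|\le M|x-y|+2M|x|^{1-\alpha}|x-y|^\alpha. \tag{5}$$

By the Arzelà–Ascoli theorem and Fatou's lemma, $\bar{\mathcal H}$ is compact for locally uniform convergence, and $\bar{\mathcal G}$ is compact for local $C^1$ convergence.

For $H=h(\cdot-\mu)$ and $H_1=h_1(\cdot-\mu_1)$, put $v=\mu_1-\mu$ and $\Delta_w=h(\cdot+w)-h$. Then

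$$(H_1-H)(\mu_1+y)=(h_1-h)(y)-\Delta_v(y),\qquad \Delta_w(\lambda y)=\lambda\Delta_{w/\lambda}(y). \tag{6}$$

We use Bernstein's inequality [23] in the following form. If $|Z|\le z$, then the mean of $m$ independent copies of $Z$ differs from $\mathbb EZ$ by at most $C(\sqrt{u\,\mathbb EZ^2/m}+zu/m)$, with probability at least $1-2e^{-u}$.

### 4.1. Proof of Auxiliary Statements

The first lemma shows that closeness of two radius functions on one shell propagates to all scales.

**Lemma 1.** *Let $0<\tau<a$, $s\in\{2,\infty\}$ and $H,H_1\in\bar{\mathcal H}$. Let $\varrho$ be the $L^s$ norm of $H_1-H$ on the shell $\{|H-a|\le\tau\}$. Then, for all $\lambda>0$ and $t\in\mathbb R$:*

*(a) $|v|\le C\varrho$;*

*(b) $\|\Delta_{tv}\|_{L^s(B(0,\lambda))}\le C\lambda^{d/s}(\lambda+|t|)\varrho$;*

*(c) $\|h_1-h\|_{L^s(\mathbb S)}\le C\varrho$ and $\|H_1-H\|_{L^s(B(\mu_1,\lambda))}\le C\lambda^{d/s}(1+\lambda)\varrho$.*

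*Here $C$ depends only on $d,\alpha,M,\tau$ and an upper bound for $a$.*

**Proof.** Translate so that $\mu=0$, and note that $|v|\le2M$. Put $f=H_1-H$ and $A_j=\{|h-a|\le2^{-j}\tau\}$. By (5), there is $c_0>0$ such that $|h(x)-h(y)|\le\tau/4$ whenever $h(x)\le a+\tau$ and $|x-y|\le c_0$.

By homogeneity, $h_1$ cancels in the identity

$$\Delta_{tv}(x)=f(x)-(1+t)f\Big(\frac{x+tv}{1+t}\Big),\qquad t>-1.$$

Choose $t_0\in(0,1/2)$ so that $x+tv$ and $(x+tv)/(1+t)$ are within $c_0$ of $x$ for all $x\in A_0$ and $|t|\le t_0$. For $x\in A_1$, both arguments of $f$ then lie in $A_0$. Hence

$$\|\Delta_{tv}\|_{L^s(A_1)}\le C\varrho\qquad(|t|\le t_0). \tag{7}$$

(a) Let $\phi(r)=\min\{\tau/2,(a+\tau/4-r)_+\}$. A translation of the integration variable and (1) give

$$t_0v\int\phi\,d\nu=\int x\,[\phi(h(x))-\phi(h(x+t_0v))]\,dx.$$

The bracket vanishes outside $A_1$ and is bounded in modulus by $|\Delta_{t_0v}(x)|$. Since $\int\phi\,d\nu\ge c$, (7) proves (a).

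(b) We first show that $\|\Delta_{tv}\|_{L^s(A_2)}\le C(1+|t|)\varrho$ for all $t\ne0$. If $|tv|\le c_0$, take $N=\lceil|t|/t_0\rceil$ and write

$$\Delta_{tv}(x)=\sum_{j=0}^{N-1}\Delta_{tv/N}(x+jtv/N).$$

For $x\in A_2$ all arguments lie in $A_1$, so (7) applies. If $|tv|>c_0$, then (5) and (a) give $|\Delta_{tv}|\le C|tv|\le C|t|\varrho$ on $A_2$.

By (6), it follows that $\|\Delta_{tv}\|_{L^s(\lambda A_2)}\le C\lambda^{d/s}(\lambda+|t|)\varrho$. The sets $\lambda_kA_2$, with $\lambda_k=(M\lambda/a)(1-\tau/(4a))^k$ and $k\ge0$, cover $B(0,\lambda)\setminus\{0\}$. Sum the squared bounds if $s=2$, and take their maximum if $s=\infty$.

(c) If $|v|\le c_0$, then $A_2+v\subset A_0$, and (6) and (b) give $\|h_1-h\|_{L^s(A_2)}\le C\varrho$. If $|v|>c_0$, this bound holds because $\varrho\ge c$ by (a). Homogeneity gives the first claim. The second follows from the first, (6) and (b). □

Every shell is bounded, and $B(0,M+1)$ contains the shell $\{1/(3M)\le H\le1/M\}$. Applying (c) to this shell and to an arbitrary one, we obtain

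$$\varrho\asymp\|H_1-H\|_s. \tag{8}$$

In particular, Lemma 1 holds with $\|H_1-H\|_s$ in place of $\varrho$.

**Proof of Proposition 1.** Let $\varrho=\|H_1-H\|_2$. A function $f$ on $\mathbb S$ with $\alpha$-Hölder norm at most $C$ and $T=\sup|f|$ satisfies $|f|\ge T/2$ on a cap of radius $cT^{1/\alpha}$. Therefore

$$\sup|f|\le C\|f\|_{L^2(\mathbb S)}^\gamma. \tag{9}$$

Lemma 1(c) now gives $\sup_{\mathbb S}|h_1-h|\le C\varrho^\gamma$.

To treat $\Delta_v$, put $Q_T(x)=\int_{-T}^T\Delta_{tv}(x)^2dt$. By (6), $Q_T(\lambda x)=\lambda^3Q_{T/\lambda}(x)$. Thus $Q_T(u)\le Q_{2T}(\lambda u)$ for $1\le\lambda\le2$, and Lemma 1(b) yields

$$\int_{\mathbb S}Q_T\le\int_{B(0,2)}Q_{2T}\le CT(1+T)^2\varrho^2.$$

Taking $T=1/r$, we get $\int_{\mathbb S}Q_1(ru)\,du\le C(1+r)^2\varrho^2$. By (5) and Minkowski's inequality, $u\mapsto Q_1(ru)^{1/2}$ has bounded $\alpha$-Hölder norm for bounded $r$. So (9) gives $Q_1^{1/2}\le C\varrho^\gamma$ on every fixed ball. Finally,

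$$|\Delta_v(x)|=\Big|\int_0^1\Delta_{tv}(x)\,dt-\int_0^1\Delta_{-tv}(x+v)\,dt\Big|\le Q_1(x)^{1/2}+Q_1(x+v)^{1/2}.$$

The first assertion follows from (6).

For the second, note that $V(K)=(d+2)^{-1}\int_{\mathbb S}uu^Th(u)^{-d-2}du$. Lemma 1(c) gives $|V(K)-V(K_1)|\le C\varrho$, whence $\sup_{\mathbb S}|h_1-h|\le C\varrho^\alpha$. By (5) and Lemma 1(a), $|\Delta_v|\le C\varrho^\alpha$ on fixed balls. Use (6) again. □

**Lemma 2.** *(a) There is $\eta>0$ such that every $g\in\bar{\mathcal G}$ admits $a\in[3\eta,1/\eta]$ with $g'\le-2\eta$ on $[a-2\eta,a+2\eta]$.*

*(b) The map $(g,H)\mapsto g\circ H$ is injective on $\bar{\mathcal G}\times\bar{\mathcal H}$.*

**Proof.** (a) Put $s_0=(d/(4M))^{1/d}$ and $c_1=d/(4M^d)$. As $\int_0^{s_0}g\,d\nu\le1/4$, we have $s_0<M$ and $\int_{s_0}^Mg\,d\nu\ge1/4$. Hence $g\ge c_1$ somewhere in $[s_0,M]$. As $\int g\,d\nu\le1$, we have $g\le c_1/2$ somewhere in $[M,M+2/c_1]$. The mean value theorem gives $a\in[s_0,M+2/c_1]$ with $g'(a)\le-c$. Since $p>1$, the derivatives $g'$ are uniformly equicontinuous, and (a) follows.

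(b) Suppose $g\circ H=g_1\circ H_1$, and take $a$ from (a). Let $x\ne\mu_1$ satisfy $r=H(x)\in[a-\eta,a+\eta]$, and put $s=H_1(x)$. The set $\Gamma=\{H_1=s\}$ is connected, so $H(\Gamma)$ is an interval containing $r$ on which $g$ is constant. Since $g'(r)\ne0$, we get $\Gamma\subset\{H=r\}$.

Each of the connected sets $\{H<r\}$ and $\{H>r\}$ therefore lies in $\{H_1<s\}$ or in $\{H_1>s\}$. The second is unbounded and lies in $\{H_1>s\}$. The first lies in $\{H_1<s\}$, since otherwise this open set would be contained in the null set $\{H=r\}$. Thus

$$\{H<r\}\subset\{H_1<s\}\subset\{H\le r\},$$

and comparing volumes gives $s=r$. So $H=H_1$ almost everywhere on a shell. Lemma 1 gives $H=H_1$, and then $g=g_1$. □

### 4.2. Proving Convergence of $\hat H$

**Lemma 3.** *There is $\delta>0$ with the following property. Let $\varphi=g\circ H\in\mathcal P_M$, $a\in[3\eta,1/\eta]$, and $g'\le-\eta$ on $[a-2\eta,a+2\eta]$. If $H_1\in\bar{\mathcal H}$ and $\varrho=\|H_1-H\|_2\le\delta$, then $W=F(H(X))-F(H_1(X))$ satisfies*

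$$c\varrho^2\le\mathbb EW\le C\varrho^2,\qquad \mathbb EW^2\le C\varrho^2.$$

**Proof.** The ball $B^*=B(0,M+2M/\eta)$ contains $\{\min(H,H_1)\le a+\eta\}$. By Proposition 1 for the family $\mathcal S_M$ and Lemma 1(c), we can choose $\delta$ so that $|H_1-H|\le\eta/2$ on $B^*$.

The sets $\{H\le s\}$ and $\{H_1\le s\}$ have equal volume. Hence (2) gives

$$\mathbb EW=\int_{B^*}\int_{a-\eta}^{a+\eta}\big(\mathbf 1\{H(x)\le s\}-\mathbf 1\{H_1(x)\le s\}\big)\big(g(H(x))-g(s)\big)\,ds\,dx.$$

The indicators differ only if $s$ lies between $H(x)$ and $H_1(x)$. When they differ, $|H(x)-a|\le2\eta$, and the integrand lies between $\eta|H(x)-s|$ and $M|H(x)-s|$. If $|H(x)-a|\le\eta/2$, the whole interval between $H(x)$ and $H_1(x)$ lies in the range of integration. Consequently,

$$\frac\eta2\int_{\{|H-a|\le\eta/2\}}(H_1-H)^2\le\mathbb EW\le\frac M2\int_{B^*}(H_1-H)^2.$$

Since $F$ is 1-Lipschitz, also $\mathbb EW^2\le M\int_{B^*}(H_1-H)^2$. Apply (8) and Lemma 1(c). □

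**Lemma 4.** *For $\varphi\in\mathcal P_M$ and large $n$, the following holds with probability at least $1-n^{-2}$: Step 1 succeeds, $\|\tilde H-H\|_2\le\delta/4$, and the point $a$ of Step 2 satisfies $g'\le-\eta$ on $[a-2\eta,a+2\eta]$.*

**Proof.** The Vapnik–Chervonenkis inequality ([23], Theorem 12.5), applied to boxes, gives

$$\mathbb P\big(\operatorname{dist}(P^{(1)},\varphi)>\tfrac12m^{-1/3}\big)\le8(m+1)^{2d}\exp(-m^{1/3}/128). \tag{10}$$

Outside this event, Step 1 succeeds and $\operatorname{dist}(\tilde g\circ\tilde H,\varphi)\le2m^{-1/3}$. For large $m$ this forces $\|\tilde H-H\|_2\le\delta/4$ and $\sup_{[0,2/\eta]}|\tilde g'-g'|\le\eta$. Otherwise, compactness would give two distinct pairs in $\bar{\mathcal G}\times\bar{\mathcal H}$ whose compositions have equal integrals over all boxes, contrary to Lemma 2(b). □

**Lemma 5.** *Under the hypotheses of Theorem 3, $\|\hat H-H\|_2\le C\sqrt{(\Lambda_n+t)/n}$ with probability at least $1-2e^{-t}$.*

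**Proof.** Condition on the first group, and assume the event of Lemma 4. By maximality, some $H_0\in\mathcal N$ has $\|H_0-H\|_2\le m^{-1/2}$. For large $n$ it is a candidate. Every candidate is within distance $\delta$ of $H$.

Let $H_1$ be a candidate with $\varrho=\|H_1-H\|_2\ge C_4m^{-1/2}$, and put $Z=F(H_0(X))-F(H_1(X))$. If $C_4$ is large, Lemma 3, applied to $H_0$ and to $H_1$, gives $\mathbb EZ\ge c\varrho^2$ and $\mathbb EZ^2\le C\varrho^2$. Also $|Z|\le2\eta$. The event $\hat H=H_1$ requires the empirical mean of $Z$ to be nonpositive. By Bernstein's inequality,

$$\mathbb P(\hat H=H_1)\le2\exp(-cm\varrho^2). \tag{11}$$

By (5) and (6), any two radius functions in $\mathcal H_M$ satisfy $\|H_1-H\|_2\le C(\sup_{\mathbb S}|h_1-h|+|v|^\alpha)$. Assumption 1 thus gives $\#\mathcal N\le n^C$. The sum of (11) over the candidates with $m\varrho^2\ge C(\ln n+t)$ is then at most $e^{-t}$.

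Under Assumption 3, at most $C_3^{k+2}$ points of $\mathcal N$ have $2^k\le\sqrt m\,\varrho<2^{k+1}$. For a sufficiently large $C$,

$$\sum_{k:\,4^k\ge Ct}2C_3^{k+2}\exp(-c4^k)\le e^{-t}.$$

In both cases, it remains to add the probability $n^{-2}\le e^{-t}$ from Lemma 4. □

### 4.3. Proving Convergence of the Density Estimator

Put $R=M^2(r_2+2)$. By (5), $H(x)\le r_2$ implies $H_1(x)\le R$ for all $H_1\in\bar{\mathcal H}$.

**Lemma 6.** *Let $\varphi\in\mathcal P_M$, and compute $\hat g_n$ with a fixed $H_1\in\bar{\mathcal H}$ in place of $\hat H$. For large $n$ and $1\le t\le2\ln n$, with probability at least $1-e^{-t}$, for all $r\le R$,*

$$|\hat g_n(r)-g(r)|\le C\Psi_{n,t}(r)+C\min\Big\{\|H_1-H\|_\infty,\ \psi_n(r)\sqrt{n/\ln n}\,\|H_1-H\|_2\Big\}.$$

**Proof.** Let $r$ lie in the cell $J=[s,s+w)$ of block $j$. The definition of $N_j$ gives

$$\nu(J)\asymp w(2^jb)^{d-1},\quad m\nu(J)\asymp(j+1)w^{-2p},\quad w^p\asymp\psi_n(r),\quad j+1\asymp L_n(r). \tag{12}$$

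For a polynomial $\pi$ of degree at most $\ell$, equivalence of norms in finite dimension gives

$$\int_J\pi^2d\nu\ge w(s+w)^{d-1}\int_0^1\pi(s+wy)^2y^{d-1}dy\ge c\,\nu(J)\sup_J\pi^2.$$

Thus $|\pi_{Jk}|\le C\nu(J)^{-1/2}$. The orthogonal projection $\Pi_J$ onto these polynomials is therefore bounded in the uniform norm. It reproduces the Taylor polynomial of $g$, so $|\Pi_Jg-g|\le Cw^p$ on $J$.

*Error caused by $H_1$.* Applying (1) to $H_1$, we have

$$\mathbb E\,\pi_{Jk}(H_1(X))=\int\pi_{Jk}\,g\,d\nu+\int\pi_{Jk}(H_1)\,\big(g(H)-g(H_1)\big)\,dx.$$

Hence

$$|\mathbb E\hat g_n(r)-\Pi_Jg(r)|\le\frac{C}{\nu(J)}\int_{\{H_1\in J\}}|H_1-H|.$$

The set $\{H_1\in J\}$ has volume $\nu(J)$ and lies in $B(\mu_1,M2^jb)$. By Lemma 1(c), the right-hand side is at most $C\|H_1-H\|_\infty$. By the Cauchy–Schwarz inequality, Lemma 1(c) and (12), it is also at most

$$C\nu(J)^{-1/2}(2^jb)^{d/2}\|H_1-H\|_2\le Cw^p\Big(\frac{m(2^jb)^d}{j+1}\Big)^{1/2}\|H_1-H\|_2.$$

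The quantity $(2^jb)^d/(j+1)$ increases with $j$ and is of order $1/\ln n$ on the block containing $R$. This proves the second bound in the minimum.

*Stochastic error.* By (1), $\mathbb E\,\pi_{Jk}(H_1(X))^2\le M$. Apply Bernstein's inequality to each coefficient with $u=t+C_5(j+1)$. Since $N_j\le C^{j+1}$, the exceptional probabilities sum to at most $e^{-t}$ if $C_5$ is large. Outside the exceptional events,

$$|\hat g_n(r)-\mathbb E\hat g_n(r)|\le C(\sqrt y+y),\qquad y=\frac{u}{m\nu(J)}\le C\Psi_{n,t}(r)^2\le C.$$

Adding the three errors proves the lemma. □

**Proof of Theorem 3.** Use Lemma 5, and then Lemma 6 conditionally on the first two groups. Since $\Lambda_n+t\le3\ln n$, we obtain (3) for all $r\le R$, with probability at least $1-3e^{-t}$.

On the same event, Lemma 1(a) shows that the center of $\hat H$ is within $C\sqrt{\ln n/n}\le b_n$ of $\mu$. By (5), $\max\{\hat H(x),b_n\}\asymp\max\{H(x),b_n\}$. Therefore $\Psi_{n,t}(\hat H(x))\asymp\Psi_{n,t}(H(x))$. Now

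$$|\hat\varphi_n(x)-\varphi(x)|\le|\hat g_n-g|(\hat H(x))+M|\hat H(x)-H(x)|. \tag{13}$$

The last term is at most $C\|\hat H-H\|_\infty\le C\omega(\|\hat H-H\|_2)$ by Lemma 1(c). This proves (4). □

**Proof of Theorem 4.** By (10) and the Borel–Cantelli lemma, almost surely $\operatorname{dist}(P^{(1)},\varphi)\le m^{-1/3}/2$ eventually. Step 1 then succeeds for the index $M$.

Suppose that it succeeds infinitely often for some $M'<M$. By compactness and the closedness of $\mathcal K_{M'}$, a subsequence of the pilots converges to a pair $(g_1,H_1)$ with $H_1\in\mathcal H_{M'}$ and $g_1\circ H_1=\varphi$. Then $\int g_1d\nu=1$, so $\varphi\in\mathcal P_{M'}$, a contradiction. Hence $\hat\varphi_n^*=\hat\varphi_n$ eventually, almost surely.

The estimator depends on $n$ only through $m=2^k$. Apply Theorem 3 with $n=3\cdot2^k$ and $t=2\ln k$. The exceptional probabilities $3k^{-2}$ are summable, and $t=O(\ln\ln n)$. For fixed $r_1>0$ and $r\ge r_1$, we have $\Psi_{n,t}(r)=O(\psi_n(r_1))$. For all $r$, we have $\Psi_{n,t}(r)\le\psi_n(0)\sqrt{1+t}$. Both rates follow. The last assertion is a consequence of Proposition 1. □

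### 4.4. Proving the Lower Bounds

Write $\mathrm{KL}$ for the Kullback–Leibler divergence. The next lemma is the standard reduction to testing; see [24], Chapter 2.

**Lemma 7.** *Let $\varphi_j=g_j\circ H_j\in\mathcal P_M$ for $1\le j\le N$, where $N\ge2$. Suppose that, for all $j\ne k$, we have $n\,\mathrm{KL}(\varphi_j,\varphi_k)\le(\ln N)/10$, and $|\varphi_j-\varphi_k|>2\varepsilon$ at some point of $D(H_j)\cap D(H_k)$. Then $\mathcal E_n(\mathcal K)\ge\varepsilon$.*

**Proof.** For any estimator, the events $\{\sup_{D(H_j)}|\hat\varphi-\varphi_j|\le\varepsilon\}$ are disjoint and so define a test. For $N=2$, Pinsker's inequality bounds its maximal error probability below by $(1-\sqrt{(\ln2)/20})/2$. For $N\ge3$, Fano's inequality gives the bound $9/10-\ln2/\ln N$. Both exceed $1/5$. □

Let $M\ge4d$ and $g_0(r)=e^{-r}/(d-1)!$. This function satisfies the smoothness bounds of $\mathcal G_M$ with constant 1. By Markov's inequality, $\int_0^Mg_0\,d\nu\ge3/4$.

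Let $f=H_1-H$, and let $X$ have density $g_0\circ H$. Since $\mathbb Ee^{-f(X)}=1$,

$$\mathrm{KL}(g_0\circ H,g_0\circ H_1)=\mathbb E\big[f+e^{-f}-1\big](X)\le\frac12\int f^2\,(g_0\circ H+g_0\circ H_1).$$

The weight is at most $Ce^{-|x-\mu_1|/M}$. Summing over annuli and using Lemma 1(c), we obtain

$$\mathrm{KL}(g_0\circ H,g_0\circ H_1)\le C\|H_1-H\|_2^2. \tag{14}$$

**Proof of Theorem 5.** The upper bound is Theorem 3 with $t=3$. For the lower bound it suffices to treat each term separately. Below, $\kappa>0$ is a sufficiently small constant.

(i) Let $r_1=0$, and fix $H\in\mathcal H_M$. Take a smooth $\phi$ on $[0,\infty)$, supported in $[0,1]$, with $\phi(0)=1$ and $\int\phi\,d\nu=0$. The generators $g_0$ and $g_0+\kappa b_n^p\phi(\cdot/b_n)$ belong to $\mathcal G_M$. Bounding $\mathrm{KL}$ by the $\chi^2$-divergence and using (1), we get $n\,\mathrm{KL}\le C\kappa^2nb_n^{2p+d}=C\kappa^2$. The densities differ by $\kappa\psi_n(0)$ at $\mu$, and Lemma 7 applies.

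(ii) Let $r_1>0$, and again fix $H$. Put $w=(\ln n/n)^{1/(2p+1)}$ and $N=\lfloor(r_2-r_1)/w\rfloor$. Take a smooth $\phi\ne0$, supported in $(0,1)$, with $\int\phi(r)\,dr=0$. The functions

$$g_j(r)=g_0(r)+\kappa w^pr^{1-d}\phi\big((r-r_1)/w-j+1\big),\qquad1\le j\le N,$$

belong to $\mathcal G_M$ and are pairwise $c\kappa w^p$ apart on $[r_1,r_2]$. Moreover, $n\,\mathrm{KL}\le C\kappa^2\ln n\le(\ln N)/10$. Lemma 7 gives the bound $c\psi_n(r_1)$.

(iii) Choose $H,H_1\in\mathcal H_M$ with $\|H_1-H\|_2\le\kappa/\sqrt n$ and $\|H_1-H\|_\infty\ge\omega(\kappa/\sqrt n)/2$. Consider the shell of $H$ with $a=(r_1+r_2)/2$ and $\tau=(r_2-r_1)/4$. By Proposition 1 and (8), it lies in $D(H)\cap D(H_1)$ for large $n$. Since $|g_0'|\ge c$ on $[r_1,r_2]$, (8) shows that $g_0\circ H$ and $g_0\circ H_1$ differ by at least $c\,\omega(\kappa/\sqrt n)$ at some point of this shell. Apply (14) and Lemma 7. □

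### 4.5. Proofs for a Given Star Body

**Proof of Theorem 1.** *Upper bound.* For $d=2$ and $\alpha<1/2$, use Theorem 5 and the first part of Proposition 1. The constants do not depend on $K$, because $C_1=1$.

In the other cases, we estimate $\mu$ by a geometric quantile. The vector

$$\bar u=\int_{\mathbb S}u\,h(u)^{-d}du=\mathbb E\frac{X-\mu}{|X-\mu|}$$

is known. Let $\check\mu$ minimize $\int|x-z|\,dP^{(1)}(x)+\bar u^Tz$ over $z\in m^{-1/2}\mathbb Z^d\cap B(0,M)$, and put

$$\Phi(z)=\mathbb E\big(|X-z|-|X-\mu|\big)+\bar u^T(z-\mu).$$

For $y\ne0,w$, with $w_\perp$ the component of $w$ orthogonal to $y$,

$$\frac{|w_\perp|^2}{2|y-w|}\le|y-w|-|y|+\frac{w^Ty}{|y|}\le\frac{|w|^2}{2|y|}.$$

Take $y=X-\mu$ and $w=z-\mu$, so that the middle term has expectation $\Phi(z)$. Since $\varphi\le M$ and $d\ge2$, we have $\mathbb E|X-\mu|^{-1}\le C$. The event $H(X)\le M$ has probability at least $1/2$, implies $|y|\le M^2$, and is independent of the direction of $y$. This direction has density at least $M^{-d}$. It follows that $\Phi(z)\asymp|z-\mu|^2$ on $B(0,M)$.

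Some admissible lattice point $z_0$ is within $\sqrt{d/m}$ of $\mu$. If $|z-\mu|\ge Cm^{-1/2}$, the variable $|X-z|-|X-z_0|+\bar u^T(z-z_0)$ has mean at least $c|z-\mu|^2$ and modulus at most $4|z-\mu|$. Bernstein's inequality gives

$$\mathbb P(\check\mu=z)\le2\exp(-cm|z-\mu|^2).$$

Summing over the lattice, we find $|\check\mu-\mu|\le Cn^{-1/2}$ with probability at least $9/10$. On this event, $H_1=h(\cdot-\check\mu)$ satisfies $\|H_1-H\|_\infty\le Cn^{-\alpha/2}$. Use $H_1$ in Step 3, apply Lemma 6 with $t=3$, and argue as for (13). The error is at most $C(\psi_n(r_1)+n^{-\alpha/2})$ with probability at least $4/5$.

*Lower bound.* The term $\psi_n(r_1)$ comes from Theorem 5, applied to a Euclidean ball. For the other term, write $x=(x_1,x_\perp)$. For $0<w<1$, define

$$\xi(x)=w^{\alpha-1}\big(w|x_1|-|x_\perp|\big)_+,\qquad h(x)=\sigma\big(|x|+\xi(x)\big),\qquad \sigma^d=\int_{\mathbb S}(1+\xi)^{-d}.$$

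On $\mathbb S$, we have $0\le\xi\le w^\alpha$, and $\xi$ has Lipschitz constant at most $2w^{\alpha-1}$. Its $\alpha$-Hölder constant is therefore at most 2. So $h$ defines a symmetric body in $\mathcal S_M$ for all $M\ge M_0(d)$, where we take $M_0(d)\ge4d$. The support of $\xi$ on $\mathbb S$ has measure at most $Cw^{d-1}$.

Put $s=(r_1+r_2)/(2\sigma)$, $\mu_j=(0,jws,0,\dots,0)$ and $H_j=h(\cdot-\mu_j)$ for $1\le j\le N$, where $Nw\le n^{-1/2}$. By (14),

$$\mathrm{KL}(g_0\circ H_j,g_0\circ H_k)\le C\big(N^2w^2+w^{2\alpha+d-1}\big).$$

We choose $N$ and $w$ as follows, with $\kappa>0$ small.

- If $2\alpha+d-1\ge2$, take $N=2$ and $w=\kappa n^{-1/2}$. Then $n\,\mathrm{KL}\le C\kappa^2$.
- If $d=2$ and $\alpha<1/2$, take $w=\kappa(\ln n/n)^{1/(2\alpha+1)}$ and $N=\lfloor n^{-1/2}/w\rfloor$. Then $n\,\mathrm{KL}\le C(1+\kappa\ln n)$, while $\ln N\ge c\ln n$ with $c$ independent of $\kappa$.

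In both cases $n\,\mathrm{KL}\le(\ln N)/10$ for large $n$. At $x=\mu_j+(s,0,\dots,0)$ and for $k\ne j$,

$$H_j(x)=\sigma s(1+w^\alpha),\qquad H_k(x)=\sigma s\sqrt{1+(j-k)^2w^2}\le\sigma s(1+1/n).$$

For large $n$, both values lie in $[r_1,r_2]$ and differ by at least $cw^\alpha$. Lemma 7 gives $\mathcal E_n(\{K\})\ge cw^\alpha$, as required. □

**Proof of Theorem 2.** For small $y>0$, let $\chi(y)$ equal $y^{q+1/2}$, $y\sqrt{\ln(1/y)}$ or $y$, according as $q<1/2$, $q=1/2$ or $q>1/2$. We claim that, for small $|v|$,

$$\|H_1-H\|_2\asymp\chi(|v|),\qquad\|H_1-H\|_\infty\asymp|v|^q. \tag{15}$$

By (8), we may compute on a fixed shell and take $\mu=0$. There,

$$|H_1-H|\asymp|H_1^q-H^q|\asymp\Big|\sum_if_i\Big|,\qquad f_i=|x_i-v_i|^q-|x_i|^q.$$

We have $|f_i|\le|v_i|^q$, with equality at $x_i=0$. For $|x_i|\ge2|v_i|$, we have $|f_i|\asymp|v_i||x_i|^{q-1}$. So the $L^2$ norm of $f_i$ on a fixed interval around zero is of order $\chi(|v_i|)$. This proves the upper bounds in (15).

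For the lower bounds, choose $i$ with $|v_i|$ maximal. Take a fixed cube inside the shell, centered on $\{x_i=0\}$, on which the other coordinates stay away from zero. On this cube $\sum_{j\ne i}f_j=O(|v|)$. This is negligible compared with $|v|^q$, and also compared with $\chi(|v|)$ if $q\le1/2$. For $q>1/2$, the $L^2$ lower bound is Lemma 1(a). Thus (15) holds.

By Lemma 1(a), a small $L^2$ distance forces $|v|$ to be small. Hence a small ball of radius $\varepsilon$ in $\mathcal H_M$ corresponds to a set of centers lying between two Euclidean balls with radii of order $\chi^{-1}(\varepsilon)$, both intersected with $B(0,M)$. Since $\chi^{-1}(2\varepsilon)\asymp\chi^{-1}(\varepsilon)$, Assumption 3 holds for small balls. For the remaining balls it follows from compactness.

Finally, (15) gives $\omega(\varepsilon)\asymp\chi^{-1}(\varepsilon)^q$ for small $\varepsilon$. Theorem 5 with $\Lambda_n=1$ yields the three rates. □

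## References

1. Stute, W.; Werner, U. Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics*; Kluwer: Dordrecht, 1991; pp. 173–190.
2. Cui, H.; He, X. The consistence of semiparametric estimation of elliptic densities. *Acta Math. Sin. Engl. Ser.* **1995**, *11*, 44–58.
3. Liebscher, E. A semiparametric density estimator based on elliptical distributions. *J. Multivar. Anal.* **2005**, *92*, 205–225.
4. Liebscher, E.; Okhrin, O. Semiparametric estimation of the high-dimensional elliptical distribution. *J. Multivar. Anal.* **2023**, *195*, 105142.
5. Ryan, V.; Derumigny, A. On the choice of the two tuning parameters for nonparametric estimation of an elliptical distribution generator. arXiv:2408.17087, 2024.
6. Fernández, C.; Osiewalski, J.; Steel, M.F.J. Modeling and inference with v-spherical distributions. *J. Am. Stat. Assoc.* **1995**, *90*, 1331–1340.
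7. Kamiya, H.; Takemura, A.; Kuriki, S. Star-shaped distributions and their generalizations. *J. Stat. Plan. Inference* **2008**, *138*, 3429–3447.
8. Richter, W.-D. Geometric disintegration and star-shaped distributions. *J. Stat. Distrib. Appl.* **2014**, *1*, 20.
9. Liebscher, E.; Richter, W.-D. Estimation of star-shaped distributions. *Risks* **2016**, *4*, 44.
10. Kamiya, H. Estimation of the shape of the density contours of star-shaped distributions. arXiv:1701.05994, 2017.
11. Xu, M.; Samworth, R.J. High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Stat.* **2021**, *49*, 650–672.
12. Müller, D.W.; Sawitzki, G. Excess mass estimates and tests for multimodality. *J. Am. Stat. Assoc.* **1991**, *86*, 738–746.
13. Polonik, W. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Ann. Stat.* **1995**, *23*, 855–881.
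14. Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Stat.* **1973**, *1*, 38–53.
15. Birgé, L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Geb.* **1983**, *65*, 181–237.
16. Donoho, D.L.; Liu, R.C. Geometrizing rates of convergence, II. *Ann. Stat.* **1991**, *19*, 633–667.
17. Compton, S.; Valiant, G. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
18. Wang, Q.; Gao, C. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
19. Ibragimov, I.A.; Has'minskii, R.Z. *Statistical Estimation: Asymptotic Theory*; Springer: New York, 1981.
20. Gaïffas, S. Convergence rates for pointwise curve estimation with a degenerate design. arXiv:math/0410354, 2004.
21. Gaïffas, S. Uniform estimation of a signal based on inhomogeneous data. arXiv:math/0610113, 2006.
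22. Chaudhuri, P. On a geometric notion of quantiles for multivariate data. *J. Am. Stat. Assoc.* **1996**, *91*, 862–872.
23. Devroye, L.; Györfi, L.; Lugosi, G. *A Probabilistic Theory of Pattern Recognition*; Springer: New York, 1996.
24. Tsybakov, A.B. *Introduction to Nonparametric Estimation*; Springer: New York, 2009.
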